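# A Levenberg-Marquardt method that reaches stationarity from a nearly optimal number of observations when the model is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear least-squares problems $\min_x\frac12\|h(x)-y\|^2$ in which the model $h$ can be evaluated freely, while each entry of $y$ that is read is counted. Suppose that we know bounds $G$ on the Frobenius norm of the Jacobian, $L$ on its Lipschitz constant and $R$ on the initial residual. We propose a randomized Levenberg-Marquardt method with dynamic accuracy in the data. With probability at least $2/3$, it returns a point with gradient norm at most $\epsilon GR$ after reading $O(\epsilon^{-2}\log^5(2/\epsilon))$ observations. This number is independent of $L$ and of the numbers of unknowns and observations. It is optimal up to the logarithmic factor, even for linear models.

For every continuously differentiable model with $n$ unknowns and closed range, a variant with exact inner solves makes the residual $\epsilon$-orthogonal to the range of the Jacobian, or smaller than a prescribed floor. Up to logarithms it reads $n\epsilon^{-2}$ observations, as in linear regression. We also prove that a sample chosen in advance may have to contain a constant fraction of all the observations.

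**keywords** Levenberg-Marquardt method · Dynamic accuracy · Observation thinning · Nonlinear least-squares · Active regression

## 1 Introduction

Let $h:\mathbb R^n\to\mathbb R^N$ be a continuously differentiable model with Jacobian matrix $J(x)$, and let $y\in\mathbb R^N$ be a vector of observations. We deal with the problem

$$\min_{x\in\mathbb R^n} f(x)=\frac12\|F(x)\|^2,\qquad F(x)=h(x)-y. \tag{1.1}$$

We ask how many entries of $y$ must be read to find an approximate stationary point of (1.1). The model is regarded as known, and evaluations of $h$ and $J$ are not counted. This is the natural measure of cost when observations have to be acquired, as with labels in machine learning or targeted measurements in data assimilation. No statistical assumption is made on $y$.

If $\|J(x)\|_F\le G$ for all $x$ and $\|F(x_0)\|\le R$, our first target is

$$\|\nabla f(x)\|\le\epsilon\,GR. \tag{1.2}$$

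When $f$ is an average of squared misfits, $G$ and $R$ are root mean square quantities and do not grow with $N$. Estimating the single gradient $\nabla f(x_0)$ within $\epsilon GR$ by sampling takes of the order of $\epsilon^{-2}$ observations. We show that the whole optimization process needs only a polylogarithmic factor more.

The question arises from the work of Bellavia, Gratton and Riccietti [4]. Their Levenberg-Marquardt method uses approximations of increasing accuracy and takes $O(\epsilon^{-2})$ iterations. In their experiments a random subsample is kept for several iterations and enlarged when necessary, and on a data assimilation problem the process ends before all the observations are used. They also remark, with reference to the thinning method of [11], that better choices of the sample are possible. Their theory takes the accuracy of the approximations as given and does not bound the number of observations.

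Such a bound has to overcome two obstacles. The iterates depend on the sample, so that an error estimate valid at a fixed point need not hold along the run. Moreover, the rows of $J(x)$ that matter can change completely as $x$ moves. Drawing a new sample at every iteration avoids both obstacles, but it is expensive. Under the usual variance and smoothness assumptions, the stochastic gradient method uses $O(\epsilon^{-4})$ samples [9], and variance reduction uses $O(\epsilon^{-3})$ [7]. Both bounds grow with the Lipschitz constant, and both are optimal when only stochastic gradients are accessible [1]. The natural gradient method of [13] exploits knowledge of the model through optimal sampling, but it too draws new samples at every step.

For linear models, $\Theta(n\epsilon^{-2})$ observations are necessary and sufficient to minimize $f$ within a factor $1+\epsilon^2$ [5]. Approximation guarantees are also available for single-index models [8, 15]. For general models, global minimization is out of reach even when $n=1$. Indeed, let $h$ be a curve through all the coordinate vectors and let $y$ be one of them. A point with $\|F(x)\|\le1/2$ reveals which one, and this takes $\Omega(N)$ readings. This is why we aim at stationarity.

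Our results are the following.

- If $J$ is $L$-Lipschitz and $G,L,R$ are known, then $O(\epsilon^{-2}\log^5(2/\epsilon))$ observations suffice for (1.2) with probability $2/3$. The constant is absolute. The method takes $O((1+LR/G^2)\epsilon^{-2}\log^2(2/\epsilon))$ iterations (Theorem 2).
- The Lipschitz assumption can be dropped if $h$ has closed range and the approximated problems are solved exactly (Theorem 3).
- In either case, $R$ in (1.2) can be replaced by $\max\{\|F(x)\|,r\}$ at a cost polylogarithmic in $R/r$ (Theorem 4). This extends the $n\epsilon^{-2}$ bound for linear regression, up to logarithms, to stationary points of all $C^1$ models with closed range (Corollary 1).
- For small $\epsilon$ and large $N$, the orders $\epsilon^{-2}$ and $n\epsilon^{-2}$ cannot be improved (Theorem 5). A sample chosen before any observation is read may need size $\Omega(N)$ (Theorem 6).

The method keeps the full model and replaces $y$ by an approximation that is improved during the run. The approximation is built from a hierarchy of independent samples. The first is consulted often, so that the iterates may overfit it. The second is consulted about half as often and serves to learn the error of the first, and so on. The last is consulted so rarely that it remains reliable. The sampling probabilities are raised wherever the Jacobian or one of the learned corrections is large.

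Several ingredients come from earlier work. Telescoping sums with a random level are standard in multilevel Monte Carlo methods [10, 17]. Improving a synthetic data set by signed corrections is a technique of private data release [14], and controlling overfitting by counting transcripts goes back at least to [6].

The closest result is due to Gribelyuk et al. [12]. Improving on [2], they answer $k$ adaptively chosen $[0,1]$-valued statistical queries within $\alpha$ from $\tilde O(\sqrt k/\alpha+\alpha^{-2})$ independent draws of a fixed distribution. A hierarchy of samples with progressively rarer corrections appears in their work, and we expect that their mechanism could replace ours when data and Jacobian rows are uniformly bounded. Here only Euclidean norms are bounded, and by Theorem 6 no fixed sampling distribution can succeed. Our main technical result, Theorem 1, allows the sampling distribution itself to depend on all previous readings.

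Section 2 presents the method, and Section 3 analyses the accuracy of the approximated data. Complexity bounds are derived in Section 4 and turned into relative bounds in Section 5. Section 6 contains the lower bounds. Vector norms are Euclidean, constants in $O(\cdot)$ are absolute, and all maps and selection rules are Borel measurable.

## 2 The method

We allow a scaling matrix $D(x)\in\mathbb R^{n\times n}$ that does not depend on $y$, and we set

$$M(x)=J(x)D(x),\qquad g(x)=M(x)^TF(x). \tag{2.3}$$

For $D=I$ we have $g=\nabla f$. Another choice is used in Section 5.

**Assumption 1.** *Constants $G,R>0$ are known such that $\|M(x)\|_F\le G$ for all $x$ and $\|F(x_0)\|\le R$.*

**Assumption 2.** *A constant $L\ge0$ is known such that, for all $x,d\in\mathbb R^n$,*

$$\|h(x+D(x)d)-h(x)-M(x)d\|\le\frac L2\|d\|^2. \tag{2.4}$$

For $D=I$, Assumption 2 holds if $J$ is $L$-Lipschitz in the operator norm.

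We first describe how the data are approximated. The procedure works with a vector $z\in\mathbb R^N$ such that $\|z\|\le1$, which will be $(y-h(x_0))/R$. In round $t$ it publishes an approximation $\hat z_t$. It then receives a direction $u_t$, along which $\hat z_t$ should have been accurate.

Fix an integer $K\ge1$ and put

$$T=2^K,\qquad\eta=T^{-1/2},\qquad\Lambda=120K,\qquad\mathcal S=\{2^i/N:\ i=0,1,\dots\}.$$

Each observation $j$ carries a weight $s_j\in\mathcal S$. To a weight $s$ we associate a sampling probability and clipping thresholds,

$$p(s)=\min\{1,\Lambda Ts\},\qquad\tau_l(s)=\Lambda\sqrt{2^ls}.$$

For $l=1,\dots,K$, $j=1,\dots,N$ and $s\in\mathcal S$, let $B_{l,j,s}$ be independent Bernoulli variables with mean $p(s)$. They are generated when first needed. Those with first index $l$ form *sample $l$*. Denoting by $[\,\cdot\,]_\tau$ the projection onto $[-\tau,\tau]$, we define

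$$Y_{0,j}(s)=0,\qquad Y_{l,j}(s)=\frac{B_{l,j,s}}{p(s)}\,[z_j]_{\tau_l(s)}\quad(l\ge1). \tag{2.5}$$

Computing $Y_{l,j}(s)$ requires reading $z_j$ only if $B_{l,j,s}=1$.

The procedure also stores corrections $c^0,\dots,c^{K-1}\in\mathbb R^N$. Using the weights and corrections at the start of round $t$, we define, for $0\le l\le K$ and $0\le k<K$,

$$s^{[l]}_{t,j}=\min\{s\in\mathcal S:\ s\ge s_j,\ s\ge2^l\eta^2u_{t,j}^2\},\qquad A_{t,l}=\sum_{j=1}^Nu_{t,j}\,Y_{l,j}(s^{[l]}_{t,j}), \tag{2.6}$$

$$e_{t,k}=A_{t,k+1}-A_{t,k}-u_t^Tc^k. \tag{2.7}$$

Thus $A_{t,l}$ is the estimate of $u_t^Tz$ given by sample $l$, and $c^k$ tries to predict the difference between two consecutive estimates. At most one $e_{t,k}$ is computed in each round. The others are used only in the analysis.

> **Algorithm 2.1: Approximation of the data**
>
> Set $c^0=\dots=c^{K-1}=0$ and $s_j=1/N$ for all $j$.
>
> For $t=1,\dots,T$
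>
> 1. Publish $\hat z_t=\sum_{k=0}^{K-1}c^k$ and receive $u_t\in\mathbb R^N$ with $\|u_t\|\le1$.
> 2. Draw an independent level $k_t$, with $\mathbb P(k_t=k)=2^{-k-1}$ for $0\le k<K$ and $\mathbb P(k_t=K)=2^{-K}$. If $k_t=K$, end the round. Otherwise let $k=k_t$.
> 3. Compute $e_{t,k}$. Set $\sigma_t=1$ if $e_{t,k}\ge0$, and $\sigma_t=-1$ otherwise.
> 4. Set $c^k\leftarrow c^k+\eta\sigma_tu_t$, and $s_j\leftarrow s^{[k+1]}_{t,j}$ for all $j$.
> 5. (Reset.) For every $j$ such that $2^k(c^k_j)^2>s_j$, set $c^k_j\leftarrow0$ and $s_j\leftarrow2s_j$.

We now turn to the optimization process. Given $\epsilon\in(0,1]$, let $K$ be the smallest positive integer for which the accuracy level $\delta$ below satisfies $512\,\delta\le\epsilon$, and set

$$\delta=\frac{510K}{\sqrt T},\qquad W=\Big\lceil1+\frac{LR}{G^2}\Big\rceil,\qquad\Delta=\frac{R}{4\delta GTW}. \tag{2.8}$$

Then $K=O(\log(2/\epsilon))$ and $T=O(\epsilon^{-2}\log^2(2/\epsilon))$.

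We use the Levenberg-Marquardt step in its trust-region form [16]. At an iterate $x_i$, with approximated data $\hat y_t$, the subproblem is

$$\min_{\|d\|\le\Delta}\ \frac12\|h(x_i)-\hat y_t+M(x_i)d\|^2.$$

Let $\hat g_i=M(x_i)^T(h(x_i)-\hat y_t)$. We only require the Cauchy-type condition

$$\|d_i\|\le\Delta,\qquad\hat g_i^Td_i+\frac12\|M(x_i)d_i\|^2\le-\Delta\|\hat g_i\|+\frac12G^2\Delta^2. \tag{2.9}$$

The step $-\Delta\hat g_i/\|\hat g_i\|$ (or $0$, if $\hat g_i=0$) satisfies (2.9). Hence so do the exact solution and the truncated conjugate gradient step.

> **Algorithm 2.2: Levenberg-Marquardt method for problem (1.1)**
>
> Given $x_0,G,L,R,\epsilon$, initialize Algorithm 2.1 with $z=(y-h(x_0))/R$.
>
> For $t=1,\dots,T$
>
> 1. Set $\hat y_t=h(x_0)+R\hat z_t$.
> 2. For $i=(t-1)W,\dots,tW-1$, compute $d_i$ satisfying (2.9) and set $x_{i+1}=x_i+D(x_i)d_i$.
> 3. Draw $i$ uniformly among these $W$ indices, and draw $\xi\sim\mathcal N(0,I_n)$. Set $u_t=M(x_i)\xi/\|M(x_i)\xi\|$, with $u_t=0$ if $M(x_i)\xi=0$.
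> 4. Complete round $t$ of Algorithm 2.1 with the direction $u_t$.
>
> Return $x_i$, with $i$ drawn uniformly from $\{0,\dots,TW-1\}$.

The vector $y$ is accessed only in step 3 of Algorithm 2.1. Values of $f$ are never needed.

## 3 Accuracy of the approximated data

In this section we analyse Algorithm 2.1 on its own. The directions may be chosen by an adversary who knows $z$ and sees every published approximation.

**Assumption 3.** *The vector $z$ is fixed and $\|z\|\le1$. Each $u_t$ has norm at most one and is a function of $z$, of $\hat z_1,\dots,\hat z_t$, and of a random element $\omega$ independent of the samples and the levels.*

Let $S$ be the sum of the weights at the end of the run. From (2.6),

$$s_j\le s^{[l]}_{t,j}\le s_j+2^{l+1}\eta^2u_{t,j}^2. \tag{3.10}$$

In particular the weights never decrease, and $S$ is bounded by a deterministic number.

For $0\le k<K$ and $l\in\{k,k+1\}$, we collect the coefficients with which the rounds of level $k$ use $Y_{l,j}(s)$:

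$$a^{k,l}_{j,s}=\sum_{t:\ k_t=k,\ s^{[l]}_{t,j}=s}\eta\,\sigma_tu_{t,j}.$$

The resets keep these coefficients small compared with the weight $s$.

**Lemma 1.** *The entry $a^{k,l}_{j,s}$ vanishes if $s$ exceeds the final weight of observation $j$. Moreover, the array $a=a^{k,l}$ satisfies*

$$|a_{j,s}|\le5\sqrt{2^{-l}s}\qquad\text{for all }j,s. \tag{3.11}$$

*Proof.* At the end of a round $t$ of level $k$ we have $s_j\ge s^{[l]}_{t,j}$, which proves the first claim. If $c^k_j$ was reset in that round, then $s_j\ge2s^{[l]}_{t,j}$. Hence $s^{[l]}_{t,j}$ is non-decreasing along the rounds of level $k$, and it increases strictly after a reset of $c^k_j$.

Let $t_1<\dots<t_q$ be the rounds that contribute to $a^{k,l}_{j,s}$. By the above, they are consecutive among the rounds of level $k$, and $c^k_j$ is not reset in rounds $t_1,\dots,t_{q-1}$. Writing $c^k_j(t)$ for the value at the start of round $t$, we get

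$$a^{k,l}_{j,s}=c^k_j(t_q)-c^k_j(t_1)+\eta\,\sigma_{t_q}u_{t_q,j}.$$

Step 5 ensures that $2^k(c^k_j)^2\le s_j$ at the start of every round, and $s_j\le s$ at the start of rounds $t_1$ and $t_q$. Also, $2^l\eta^2u_{t_q,j}^2\le s$. Each of the three terms is therefore at most $\sqrt{2^{-k}s}$ in absolute value. Since $l\le k+1$ and $3\sqrt2<5$, (3.11) follows. □

For an array $a$ with finitely many nonzero entries, let

$$X_l(a)=\sum_{j,s}a_{j,s}\,\big(Y_{l,j}(s)-z_j\big).$$

The next Lemma limits the extent to which the run can overfit sample $l$.

**Lemma 2.** *Let Assumption 3 hold and let $1\le l\le K$. Let the array $a$ and the numbers $w_1,\dots,w_N\in\mathcal S$ be functions of the directions, levels and signs of the run. Suppose that $a$ satisfies (3.11) and that $a_{j,s}=0$ for $s>w_j$. Then*

$$\mathbb E|X_l(a)|\le10\cdot2^{-l}\Big(1+\frac1\Lambda\,\mathbb E\sum_jw_j\Big).$$

*Proof.* Put $\lambda=T/5$ and

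$$V(a)=\sum_{j,s}|a_{j,s}|\,\min\{|z_j|,\ z_j^2/\tau_l(s)\}.$$

We first show that a deterministic, finitely supported array satisfying (3.11) obeys

$$\mathbb E\exp\big(\lambda(X_l(a)-V(a))\big)\le1. \tag{3.12}$$

Consider one pair $(j,s)$, drop the indices, and let $\bar z=[z]_\tau=\mathbb EY$. If $p=1$, then $Y=\bar z$. If $p<1$, then $p=\Lambda Ts$, and (3.11) gives

$$|\lambda a(Y-\bar z)|\le\lambda|a|\tau/p\le1.$$

Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain

$$\ln\mathbb Ee^{\lambda a(Y-\bar z)}\le\lambda^2a^2\bar z^2/p\le\lambda|a|\bar z^2/\tau.$$

In both cases,

$$\ln\mathbb Ee^{\lambda a(Y-z)}\le\lambda|a|\big(\bar z^2/\tau+|z-\bar z|\big)=\lambda|a|\min\{|z|,z^2/\tau\}.$$

Independence over the pairs $(j,s)$ gives (3.12).

Now condition on $\omega$, on all the levels, and on all samples other than sample $l$. This does not change the law of sample $l$. That sample affects the run only through the signs of the rounds with $k_t\in\{l-1,l\}$ and $k_t<K$. The number $\nu$ of these rounds is fixed by the conditioning, and $\mathbb E\nu\le\frac32T2^{-l}$.

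Prescribing these $\nu$ signs determines the whole run without reference to sample $l$. Hence $a$ and $-a$ belong to a conditionally deterministic family of at most $2^{\nu+1}$ arrays. We discard from this family any array that is not finitely supported or violates (3.11). By (3.12) and Jensen's inequality, the maximum of $X_l-V$ over the family has conditional expectation at most $\lambda^{-1}\ln2^{\nu+1}$. Therefore

$$\mathbb E|X_l(a)|\le\mathbb EV(a)+\frac{5\ln2}{T}\Big(\frac32T2^{-l}+1\Big)\le\mathbb EV(a)+9\cdot2^{-l}.$$

It remains to bound $V(a)$. Condition (3.11) reads $|a_{j,s}|\le5\cdot2^{-l}\tau_l(s)/\Lambda$, so that

$$V(a)\le\frac{5\cdot2^{-l}}{\Lambda}\sum_j\sum_{s\le w_j}\min\{|z_j|\tau_l(s),\ z_j^2\}.$$

We split the inner sum into three parts.

- The weights with $\tau_l(s)\le|z_j|$ give a geometric series, with sum at most $4z_j^2$.
- The weights with $\tau_l(s)>|z_j|$ and $s\le z_j^2$ number at most $1+K+2\log_2\Lambda$. Each contributes $z_j^2$.
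- Each remaining weight has $z_j^2<s\le w_j$ and contributes at most $s$. Together they give at most $2w_j$.

Since $\|z\|\le1$ and $5+K+2\log_2\Lambda\le\Lambda/5$, we get $V(a)\le2^{-l}(1+10\sum_jw_j/\Lambda)$. This completes the proof. □

Let $Q_k$ be the sum of the squares of all the entries of $c^k$ that are discarded in step 5. With $c^k$ denoting the final correction, define

$$\Phi_k=2\eta\sum_{t:\,k_t=k}|e_{t,k}|+Q_k+\|c^k\|^2.$$

The quantities $\Phi_k$ control the growth of the weights, and the weights in turn control the $\Phi_k$. The choice of $\Lambda$ allows us to close this loop.

**Lemma 3.** *Let Assumption 3 hold. Then $\mathbb ES\le300K$, and $\mathbb E\Phi_k\le300\cdot2^{-k}$ for $0\le k<K$.*

*Proof.* In a round of level $k$ we have $\sigma_te_{t,k}=|e_{t,k}|$. Thus the update in step 4 satisfies

$$\|c^k+\eta\sigma_tu_t\|^2\le\|c^k\|^2+2\eta\sigma_t(A_{t,k+1}-A_{t,k})-2\eta|e_{t,k}|+\eta^2.$$

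A reset lowers $\|c^k\|^2$ by the square of the discarded entry. We sum over the $T_k$ rounds of level $k$. Since $\sum_sa^{k,k}_{j,s}=\sum_sa^{k,k+1}_{j,s}$ for every $j$, we obtain

$$\Phi_k\le2X_{k+1}(a^{k,k+1})-2X_k(a^{k,k})+\eta^2T_k,\qquad\eta^2\,\mathbb ET_k=2^{-k-1}. \tag{3.13}$$

For $k\ge1$, Lemmas 1 and 2 give $\mathbb E\Phi_k\le2^{-k}(31+30\,\mathbb ES/\Lambda)$.

For $k=0$ we have $-X_0(a^{0,0})=b^Tz$, where $b=\sum_{t:\,k_t=0}\eta\sigma_tu_t$. The entry $b_j$ is the final $c^0_j$ plus the values $v_1,\dots,v_q$ discarded from $c^0_j$. Let $s_{(i)}$ be the weight of observation $j$ just before the $i$-th of these resets. Then

$$\sqrt{s_{(i)}}<|v_i|\le2\sqrt{s_{(i)}},\qquad s_{(i+1)}\ge2s_{(i)}.$$

The upper bound holds because the previous value of $c^0_j$ and its increment are both at most $\sqrt{s_{(i)}}$ in absolute value. It follows that $\sum_i|v_i|\le7|v_q|$. Hence $\|b\|\le\|c^0\|+7\sqrt{Q_0}$, and

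$$2b^Tz\le2\|c^0\|+14\sqrt{Q_0}\le\frac12\Phi_0+100.$$

Inserting this in (3.13) and applying Lemma 2 to $X_1$ gives $\mathbb E\Phi_0\le221+20\,\mathbb ES/\Lambda$. For every $k$, therefore,

$$\mathbb E\Phi_k\le2^{-k}\big(221+30\,\mathbb ES/\Lambda\big). \tag{3.14}$$

The weights initially sum to one. By (3.10), step 4 adds at most $2^{k+2}\eta^2$ to their sum in a round of level $k$. The expected total of these increments is at most $2K$. A reset that discards a value $v$ from $c^k$ adds at most $2^kv^2$. Consequently

$$\mathbb ES\le1+2K+\sum_{k=0}^{K-1}2^k\,\mathbb EQ_k\le224K+\frac14\,\mathbb ES.$$

As $\mathbb ES$ is finite, $\mathbb ES\le300K$. The second claim now follows from (3.14). □

We can now prove the main result of this section.

**Theorem 1.** *Let Assumption 3 hold. Then Algorithm 2.1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,|u_t^T(z-\hat z_t)|\le\frac{340K}{\sqrt T}, \tag{3.15}$$

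*and $\mathbb E\|\hat z_t\|\le60$ for every $t$. The expected number of entries of $z$ that it reads is at most $72000\,K^3T$.*

*Proof.* Since $A_{t,0}=0$, definition (2.7) gives

$$u_t^T(z-\hat z_t)=(u_t^Tz-A_{t,K})+\sum_{k=0}^{K-1}e_{t,k}.$$

The variable $e_{t,k}$ is a function of $\omega$, the samples and $k_1,\dots,k_{t-1}$, so it is independent of $k_t$. By Lemma 3,

$$\eta\,2^{-k}\sum_{t=1}^T\mathbb E|e_{t,k}|=2\eta\,\mathbb E\sum_{t:\,k_t=k}|e_{t,k}|\le300\cdot2^{-k}.$$

Hence the average of $\mathbb E|e_{t,k}|$ over all the rounds is at most $300\eta$.

For the remaining term, fix $t$. We apply Lemma 2 with $l=K$ and $w_j=s^{[K]}_{t,j}$ to the array whose only nonzero entries are $a_{j,w_j}=\eta u_{t,j}$. Condition (3.11) follows from (2.6), and $\sum_jw_j\le S+2$ by (3.10). We obtain

$$\eta\,\mathbb E|u_t^Tz-A_{t,K}|\le40/T=40\eta^2.$$

Adding the $K+1$ bounds proves (3.15).

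By Lemma 3 the final corrections satisfy $\mathbb E\|\sum_kc^k\|\le\sum_k\sqrt{300\cdot2^{-k}}\le60$. A round with zero direction leaves the state unchanged. Applying this bound to the directions $u_1,\dots,u_{t-1},0,\dots,0$ gives $\mathbb E\|\hat z_t\|\le60$.

Finally, an entry is read only when a variable $B_{l,j,s}$ used in step 3 equals one. Whether this variable is ever used is independent of its value, because the run does not depend on it before its first use. It is used only if $s$ is at most the final weight of observation $j$. The expected number of readings is thus at most $K\cdot\Lambda T\cdot2\,\mathbb ES\le72000K^3T$. □

## 4 Complexity

In this section we bound the numbers of observations and iterations of Algorithm 2.2. We first show that one random direction per round is enough to control the whole gradient error, whatever the number of unknowns.

**Lemma 4.** *Let Assumption 1 hold. Then the iterates of Algorithm 2.2 satisfy*

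$$\frac1{TW}\sum_{i=0}^{TW-1}\mathbb E\|\hat g_i-g(x_i)\|\le\delta GR. \tag{4.16}$$

*Proof.* Fix $v\in\mathbb R^N$ and a matrix $M$ with $\|M\|_F\le G$, and let $u=M\xi/\|M\xi\|$ as in step 3. The variable $\xi^TM^Tv$ is centred normal with standard deviation $\|M^Tv\|$. A standard normal variable $Z$ has $(\mathbb E|Z|^{1/2})^2=\sqrt2\,\Gamma(3/4)^2/\pi>2/3$. By the Cauchy-Schwarz inequality,

$$\frac23\|M^Tv\|\le\Big(\mathbb E\big[|u^Tv|^{1/2}\|M\xi\|^{1/2}\big]\Big)^2\le\mathbb E|u^Tv|\ \mathbb E\|M\xi\|\le G\,\mathbb E|u^Tv|.$$

In round $t$ we have $\hat g_i-g(x_i)=R\,M(x_i)^T(z-\hat z_t)$. We condition on the run up to the end of step 2 and apply the last inequality with $v=z-\hat z_t$. Averaging over the index drawn in step 3 gives

$$\frac1W\sum_{i=(t-1)W}^{tW-1}\mathbb E\|\hat g_i-g(x_i)\|\le\frac32GR\ \mathbb E|u_t^T(z-\hat z_t)|.$$

Assumption 3 holds, with $\omega$ collecting the draws of step 3. The claim follows from (3.15) and (2.8). □

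From now on we interrupt a run, and return $x_0$, if it is about to read more than twelve times the number of entries stated in Theorem 1. Under Assumption 1 this happens with probability at most $1/12$. The bound on the observations then holds on every run, even if $\|F(x_0)\|>R$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and let $\epsilon\in(0,1]$. Algorithm 2.2 reads $O(\epsilon^{-2}\log^5(2/\epsilon))$ observations and takes $O((1+LR/G^2)\,\epsilon^{-2}\log^2(2/\epsilon))$ iterations. With probability at least $2/3$ its output $x$ satisfies*

$$\|g(x)\|\le\epsilon GR,\qquad\|F(x)\|\le1000R. \tag{4.17}$$

*Proof.* The two counts are $O(K^3T)$ and $TW$. To prove (4.17) we analyse the uninterrupted run. Write $F_i,M_i,g_i$ for the values at $x_i$, and let

$$\phi_i=\sqrt{\|F_i\|^2+R^2}\ge R.$$

By (2.9),

$$g_i^Td_i+\frac12\|M_id_i\|^2\le-\Delta\|g_i\|+2\Delta\|\hat g_i-g_i\|+\frac12G^2\Delta^2.$$

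The map $v\mapsto\sqrt{\|v\|^2+R^2}$ is $1$-Lipschitz. Using (2.4) and then the concavity of the square root, we find

$$\begin{aligned}\phi_{i+1}&\le\sqrt{\phi_i^2+2g_i^Td_i+\|M_id_i\|^2}+\frac L2\Delta^2\\&\le\phi_i-\Delta\frac{\|g_i\|}{\phi_i}+\frac{2\Delta}{R}\|\hat g_i-g_i\|+\frac{G^2+LR}{2R}\Delta^2.\end{aligned}$$

By (4.16) and (2.8), the expected sum of the last two terms over all the iterations is at most

$$2\Delta TW\delta G+\frac{TW^2G^2\Delta^2}{2R}=\frac R2+\frac{R}{32\delta^2T}\le\frac{17}{32}R.$$

Since $\phi_0\le\sqrt2R$ and $\phi_{TW}\ge R$, it follows that $\mathbb E\phi_i\le2R$ for all $i$, and that

$$\frac1{TW}\sum_{i=0}^{TW-1}\mathbb E\frac{\|g_i\|}{\phi_i}\le\frac{R}{\Delta TW}=4\delta G.$$

We apply Markov's inequality twice. With probability at least $3/4$, the returned index satisfies both $\phi_i\le16R$ and $\|g_i\|\le32\delta G\phi_i$. In that case $\|g_i\|\le512\,\delta GR\le\epsilon GR$. Allowing for the interruption leaves probability at least $3/4-1/12=2/3$. □

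The constant $L$ affects only the number of iterations. If observations are the only concern, Assumption 2 can be replaced by a qualitative one.

**Assumption 4.** *The set $h(\mathbb R^n)$ is closed.*

This holds for linear models, and whenever $f$ has bounded level sets. Under Assumption 4 we define the *exact variant* of Algorithm 2.2. It has $W=1$, and the iterate of round $t$ is a stationary point $x$ of $\frac12\|h(x)-\hat y_t\|^2$ such that $\|h(x)-\hat y_t\|\le\|h(x_0)-\hat y_t\|$. A global minimizer is one such point. The direction $u_t$ is drawn at this iterate, and one of the $T$ iterates is returned uniformly at random.

**Theorem 3.** *Let Assumptions 1 and 4 hold and let $\epsilon\in(0,1]$. The exact variant reads $O(\epsilon^{-2}\log^5(2/\epsilon))$ observations, and its output satisfies (4.17) with probability at least $2/3$.*

*Proof.* The proof of Lemma 4 does not depend on how the iterates are computed from the published data. All the approximated gradients now vanish, so the output of the uninterrupted run has $\mathbb E\|g(x)\|\le\delta GR$. The iterate of round $t$ also satisfies

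$$\|F(x)\|\le\|h(x_0)-\hat y_t\|+\|\hat y_t-y\|\le R(2\|\hat z_t\|+1).$$

Thus $\mathbb E\|F(x)\|\le121R$ by Theorem 1. With probability at least $3/4$, neither quantity exceeds eight times its bound. We conclude as in Theorem 2. □

## 5 Zero and nonzero residual problems

The tolerance in (4.17) is proportional to the initial residual, which can be much larger than the final one. In this section we replace it by the residual at the returned point. The difficulty is that $\|F(x)\|$ cannot be bounded from above by sampling, since a few unread entries may dominate it. We restart the method with smaller and smaller guesses for the residual. When a restart fails, this is evidence that the residual exceeds the guess.

To recognize failures we use a standard importance sampling test.

**Lemma 5.** *Let $\|M(x)\|_F\le G$ and $\epsilon,\beta\in(0,1)$. From $O(\epsilon^{-2}\log(2/\beta))$ observations one can compute a number $\gamma(x)$ such that, with probability at least $1-\beta$,*

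$$\big|\gamma(x)-\|g(x)\|\big|\le\epsilon G\|F(x)\|. \tag{5.18}$$

*Proof.* The case $M(x)=0$ is trivial. Otherwise let $m_j^T$ be the rows of $M(x)$, and draw $j$ with probability $\pi_j=\|m_j\|^2/\|M(x)\|_F^2$. The vector $F_j(x)m_j/\pi_j$ has mean $g(x)$ and mean squared norm at most $G^2\|F(x)\|^2$. By Chebyshev's inequality, the norm of the average of $\lceil4\epsilon^{-2}\rceil$ independent copies satisfies (5.18) with probability at least $3/4$. Take the median of $O(\log(2/\beta))$ independent such norms. □

**Theorem 4.** *Let Assumption 1 hold, together with Assumption 2 or Assumption 4. Let $\epsilon,\beta\in(0,1)$ and $0<r\le R$, and set $q=1+\lceil\log_2(R/r)\rceil$. A restarted form of Algorithm 2.2, or of its exact variant respectively, reads*

$$O\big(\epsilon^{-2}\log^5(2/\epsilon)\ q\log^2(2q/\beta)\big)$$

*observations. With probability at least $1-\beta$ it returns a point $x$ such that*

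$$\|g(x)\|\le\epsilon G\max\{\|F(x)\|,r\},\qquad\|F(x)\|\le2003R. \tag{5.19}$$

*Proof.* Put $\epsilon'=\epsilon/2003$, $\nu=\lceil\log_3(2q/\beta)\rceil$, $R_i=2^{-i}R$ and $x^{(0)}=x_0$. Stage $i=0,\dots,q-1$ proceeds as follows.

1. Make $\nu$ independent runs of the method from $x^{(i)}$, with $R_i$ and $\epsilon'$ in place of $R$ and $\epsilon$.
2. Apply Lemma 5 to each output, with accuracy $\epsilon'$ and failure probability $\beta/(2q\nu)$.
3. If some output $x$ satisfies $\gamma(x)\le1001\epsilon'GR_i$ and $\|h(x)-h(x^{(i)})\|\le1001R_i$, accept it as $x^{(i+1)}$. Otherwise stop and return $x^{(i)}$.

If all the stages are completed, return $x^{(q)}$. The number of observations is as stated.

Call stage $i$ *valid* if $\|F(x^{(i)})\|\le R_i$. By Theorem 2 or 3 and a union bound, the following holds with probability at least $1-\beta$: all the tests satisfy (5.18), and every valid stage has an output satisfying (4.17) with $R_i$ and $\epsilon'$. We work on this event. Such an output passes both acceptance conditions, so the procedure never stops at a valid stage.

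Stage $0$ is valid. Hence the returned point is $x=x^{(i)}$ for some $i\ge1$, and it was accepted at stage $i-1$. By (5.18),

$$\|g(x)\|\le1001\epsilon'GR_{i-1}+\epsilon'G\|F(x)\|.$$

If $i=q$, then $R_{i-1}\le r$. If $i<q$, then stage $i$ was not valid, so that $R_{i-1}=2R_i<2\|F(x)\|$. In both cases the first bound in (5.19) follows. The second acceptance condition gives $\|F(x)\|\le R+1001\sum_iR_i\le2003R$. □

A suitable scaling removes all the constants of the model from the statement. Let $P(x)$ be the orthogonal projector onto the range of $J(x)$.

**Corollary 1.** *Let $h$ be continuously differentiable with closed range, and let a bound $R\ge\|F(x_0)\|$ be known. Let $\epsilon,\beta,r,q$ be as in Theorem 4. The restarted exact variant finds, with probability at least $1-\beta$, a point such that*

$$\|P(x)F(x)\|\le\epsilon\max\{\|F(x)\|,r\},\qquad\|F(x)\|\le2003R, \tag{5.20}$$

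*after reading $O\big(n\epsilon^{-2}\log^5(2n/\epsilon)\ q\log^2(2q/\beta)\big)$ observations.*

*Proof.* Let $D(x)$ be the square root of the pseudoinverse of $J(x)^TJ(x)$. Then $M(x)M(x)^T=P(x)$. Hence $\|g(x)\|=\|P(x)F(x)\|$ and $\|M(x)\|_F^2\le n$. Apply Theorem 4 with $G=\sqrt n$ and tolerance $\epsilon/\sqrt n$. □

When $\|F(x)\|\ge r$, the first inequality in (5.20) is, up to normalization, the orthogonality criterion of Bates and Watts [3]. For a linear model it is equivalent to $f(x)\le(1-\epsilon^2)^{-1}\min f$.

## 6 Lower bounds

In this section we show that our bounds are optimal up to logarithmic factors, and that the observations must be chosen adaptively. The first fact is of a known type, cf. [5]. We include a short proof for our stopping criteria.

**Theorem 5.** *Let $1\le n\le m$ be integers, let $N\ge4m$ be a multiple of $n$, and let $\epsilon^{-2}\ge2\cdot10^6\,m$. There are a number $R$ and a linear model whose Jacobian has orthonormal columns with the following property. Take $D=I$, $G=\sqrt n$ and $x_0=0$. For every randomized method that reads at most $m$ observations, there is a vector $y$ with $\|F(x_0)\|\le R$ for which the output satisfies*

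$$\|g(x)\|\le\epsilon G\max\{\|F(x)\|,R\} \tag{6.21}$$

*with probability less than $1/10$.*

*Proof.* Split the observations into $n$ blocks of size $b=N/n$, and let $h(x)$ equal $x_i/\sqrt b$ on block $i$. The $i$-th component of the gradient is $g_i(x)=x_i-\sqrt b\,\bar y_i$, where $\bar y_i$ is the mean of block $i$. Draw the entries of block $i$ as $\theta_i+\xi_{ij}$, where all these variables are independent and standard normal. With $R^2=40N$, we have $\|y\|\le R$ with probability at least $0.95$.

Condition on the randomness of the method and on what it has read. The output is then fixed. If $m_i$ entries of block $i$ were read, $\theta_i$ is normal with variance $1/(1+m_i)$, and the unread $\xi_{ij}$ remain standard normal and independent of it. At least $n/2$ blocks have $m_i\le2m/n\le b/2$. For each of them $g_i(x)$ is normal, with variance at least

$$\frac{b}{4(1+m_i)}\ge v:=\frac{N}{12m}.$$

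Thus $|g_i(x)|\le\sqrt v/20$ has probability at most $0.04$. By Markov's inequality, with probability at least $0.92$ this occurs for at most half of these blocks. In that case

$$\|g(x)\|^2\ge\frac n4\cdot\frac v{400}=\frac{nN}{19200\,m}.$$

If $\|y\|\le R$, then $\|F(x)\|^2\le\|g(x)\|^2+R^2$. Since $n\epsilon^2\le1/2$, (6.21) then implies

$$\|g(x)\|^2\le2n\epsilon^2R^2\le\frac{nN}{25000\,m}.$$

Conditionally on $\|y\|\le R$, the success probability is therefore at most $0.08/0.95<1/10$. The same bound holds for some fixed $y$ with $\|y\|\le R$. □

Hence, for small $\epsilon$ and large $N$, condition (1.2) requires $\Omega(\epsilon^{-2})$ observations. For this model $\|g\|=\|PF\|$, so that (5.20) requires $\Omega(n\epsilon^{-2})$ observations.

For a linear model, a sample of optimal size can be chosen from the model alone [5]. The next result shows that this fails for nonlinear models.

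**Theorem 6.** *For every integer $q\ge10$ there is a smooth model with $n=O(\log q)$ and $N=2q+n-1$, and a finite family of data vectors, with the following properties. Assumptions 1 and 2 hold with $D=I$, $x_0=0$, $G=\sqrt n$, $R=2$ and an absolute constant $L$. Consider any method that reads a set of at most $q/10$ observations, chosen possibly at random but independently of $y$. For some vector of the family, it attains $\|\nabla f(x)\|\le1/200$ with probability at most $3/5$.*

*Proof.* Let $n-1=\lceil16\ln q\rceil$. There are unit vectors $v_1,\dots,v_q\in\mathbb R^{n-1}$ at mutual distance at least one; by Hoeffding's inequality, normalized random sign vectors have this property with positive probability. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ with $|\psi'|\le5$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. For $x=(v,t)\in\mathbb R^{n-1}\times\mathbb R$, let $h(x)$ consist of $v$ followed by the $q$ blocks

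$$\frac1{10}\,\psi(\|v-v_i\|)\,(\cos t,\ \sin t),\qquad i=1,\dots,q.$$

At every point, at most one block has a nonzero value or derivative. This gives the stated $G$ and $L$.

For $1\le i\le q$ and $\theta\in\{0,\pi/2\}$, let $y$ have leading part $v_i$, block $i$ equal to $(\cos\theta,\sin\theta)/10$, and all other blocks zero. Then $\|F(0)\|=\|y\|\le2$.

The partial gradient $\nabla_vf$ differs from $v-v_i$ by at most $\frac5{10}\cdot\frac2{10}=\frac1{10}$. Hence $\|\nabla f(x)\|\le1/200$ implies $\|v-v_i\|<1/4$. In this region $\partial_tf=\sin(t-\theta)/100$, so that $|\sin(t-\theta)|\le1/2$. No $t$ satisfies this for both values of $\theta$.

Draw $i$ and $\theta$ uniformly and independently. The sample meets block $i$ with probability at most $1/10$. If it does not, the output is independent of $\theta$ and succeeds with probability at most $1/2$. The average success probability is thus at most $3/5$. □

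On these problems a sample fixed in advance must have size $\Omega(N)$. In contrast, Theorem 2 with $\epsilon=1/(400\sqrt n)$ reaches the same tolerance from $O(\log N\,(\log\log N)^5)$ observations.

## 7 Conclusions

We have determined, up to logarithmic factors, how many observations are needed to find an approximate stationary point of a nonlinear least-squares problem whose model is known. With bounds on the Frobenius norm of the Jacobian and on the initial residual, the whole process needs essentially as many observations as one gradient estimate at the final accuracy. For Lipschitz Jacobians this is achieved by a Levenberg-Marquardt method, and the curvature of the model affects only its number of iterations.

The results are theoretical. We have not optimized the constants, which are large, and we report no numerical experiments. The method evaluates the full model, so the savings concern observations and not arithmetic. The exact power of the logarithm remains open, as does the need for the dependence on $R/r$ in Theorem 4.
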